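# Optimal Strong Regret and Violation against a Hidden Adversary in Constrained Tree-Form Sequential Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong regret and strong violation charge every bad episode in full, so that good episodes cannot pay for it. In a fixed stochastic tree-form environment, both can be kept of order $\sqrt T$. If the environment changes arbitrarily and the feedback is noisy, they cannot both be sublinear.

This work determines the rates between these extremes. An adversary moves among $K$ unknown environments, called scenarios, and remains in each for at least $L$ episodes. The agent is told neither the scenario nor the switching times, and the scenarios may be too close for any single switch to be detected. For fixed $K$ and fixed problem size, the minimax value of the larger of the two metrics is shown to be

$$\Theta(T)\quad\text{if } L\le 2K-2,\qquad\qquad \widetilde\Theta\Big(\sqrt T\,(T/L)^{\frac{K-1}{2K-1}}\Big)\quad\text{if } 2K-1\le L\le T .$$

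Cancellation-free learning is therefore possible even with linearly many hidden switches. The upper bound is attained by an algorithm called Constrained Moment Elimination (CME). It uses only trajectory feedback, needs no strictly feasible policy, and runs in polynomial time for fixed $K$.

**Keywords:** Online Learning, Imperfect Information, Constrained Optimization, Method of Moments

# 1 | Introduction

An agent that learns under safety requirements should not be allowed to offset a dangerous episode with an overcautious one. The *strong* notions of regret and violation express this requirement [5]. Stradi et al. [16] attained optimal strong guarantees in constrained Markov decision processes with a primal-dual scheme. Pocelli [13] carried that scheme to tree-form problems with imperfect information, using a primal algorithm designed for zero-sum games [6].

Although that primal algorithm tolerates an adversary, the environment in [13] is fixed. Its hidden part is drawn from the same law in every episode, and costs are averaged over it. In practice, hidden conditions persist and then change: a road stays icy for several trips, or an opponent keeps one strategy for several hands. A policy that is safe on average may be unsafe whenever one such condition holds. This raises the question of whether strong guarantees survive when the hidden conditions are controlled by an adversary.

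The present work answers this question for an adversary that has $K$ scenarios and keeps each one for at least $L$ episodes. The rate stated in the abstract equals $\sqrt T$ for $K=1$. As $K$ grows, it approaches $T/\sqrt L$, the order obtained by relearning after each switch. With two scenarios, runs of two episodes make learning impossible, whereas runs of three episodes give the rate $T^{5/6}$.

Three obstacles have to be overcome. First, the dual update of [13, 16] estimates whether the current policy is unsafe, and a short run provides too few samples to do so. Information must instead be pooled over many runs through higher moments. Second, products of consecutive observations are biased by unseen switches. A signed combination of such products is shown to remove this bias exactly. Third, different policies reveal different parts of the tree, and the resulting partial views carry no scenario labels. They are combined through tests that involve only $K$ terminal sequences at a time.

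The work is organized as follows:

- Chapter 2 defines the model and the metrics.
- Chapter 3 discusses earlier results.
- Chapter 4 proves the lower bound.
- Chapter 5 describes the algorithm and proves the matching upper bound.
- Chapter 6 summarizes the results and their limits.

# 2 | Preliminaries

## 2.1. Tree-Form Sequential Decision Making problems

In each episode, the agent takes a fixed number of decisions in a known tree of information sets with perfect recall. Let $Z$ be the set of terminal sequences and let $N:=|Z|$. A policy is identified with its sequence-form probabilities on $Z$. These vectors form a polytope $\Pi\subseteq[0,1]^Z$ [9].

A *scenario* $k$ specifies everything outside the agent's control: hidden transitions, signals, rewards, costs and the strategy of any opponent. Under policy $\pi$, the episode ends in $z$ with probability $\pi(z)\theta^k(z)$, where $\theta^k(z)\in[0,1]$. Given $z$, the law of the total reward and of the $m$ total costs does not depend on $\pi$. All totals are rescaled to $[0,1]$.

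In episode $t$, the agent plays $\pi_t$ in scenario $k_t$. It observes the terminal sequence $z_t$, the costs $c_{1,t},\dots,c_{m,t}$ and the loss $c_{0,t}$, defined as one minus the reward. Given the past, the law of these observations depends only on $(\pi_t,k_t)$. For $i\in\{0,\dots,m\}$, set

$$Y_{i,t}(z):=c_{i,t}\,\mathbb 1\{z_t=z\},\qquad g_i^k(z):=\theta^k(z)\,\mathbb E[c_i\mid z,k].$$

Then $Y_{i,t}(z)$ has conditional mean $\pi_t(z)g_i^{k_t}(z)$, and $c_{i,t}$ has conditional mean $\pi_t^\top g_i^{k_t}$.

## 2.2. Hidden scenarios

**Definition 1.** A *$(K,L)$-sequence* is a sequence of scenarios $k_1,\dots,k_T$, fixed before the interaction, that takes at most $K$ values. Each of its maximal constant runs, except possibly the first and the last, has at least $L$ episodes.

Consequently, any $L+1$ consecutive episodes contain at most one switch. The scenarios that occur are numbered $1,\dots,K$, with repetitions if there are fewer than $K$. The agent knows $T$, $K$ and $L\le T$, and nothing else about the sequence.

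## 2.3. Regret and violation

Given known thresholds $\alpha_1,\dots,\alpha_m\in[0,1]$, a policy is *safe* if $\pi^\top g_i^k\le\alpha_i$ for all $i\ge1$ and all $k$. A safe policy is assumed to exist, with no margin required. The smallest loss that a safe policy can guarantee is the unknown number

$$\alpha_0:=\min_{\pi\text{ safe}}\max_k\pi^\top g_0^k ,$$

attained by a policy $\pi^*$.

**Definition 2.** The *strong regret* and the *strong violation* are

$$R_T:=\sum_{t=1}^T\big[\pi_t^\top g_0^{k_t}-\alpha_0\big]^+,\qquad V_T:=\max_{1\le i\le m}\sum_{t=1}^T\big[\pi_t^\top g_i^{k_t}-\alpha_i\big]^+ .$$

For $K=1$, these are the metrics of [13]. The usual regret of adversarial learning is also considered:

$$R_T^{\rm fix}:=\max_{\pi\text{ safe}}\sum_{t=1}^T(\pi_t-\pi)^\top g_0^{k_t}.$$

Throughout, $n:=2K-1$ and $T\ge4$. Asymptotic notation hides constants that depend only on $K$. A tilde also hides powers of $\ln((m+1)NT/\delta)$, where $\delta$ is the confidence parameter.

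# 3 | Related works

## 3.1. Strong guarantees in fixed environments

Efroni et al. [5] obtained $\widetilde O(\sqrt T)$ strong bounds through linear programming. Müller et al. [12] gave sublinear bounds for a primal-dual method, and Stradi et al. [16] made them optimal in $T$. Constrained trees were studied by Bernasconi et al. [3] and Pocelli [13]. All these results concern $K=1$. Fiegel et al. [6] allow an adversarial environment, but they have no constraints and their regret permits cancellations.

## 3.2. Changing constraints

If adversarial constraints are revealed exactly, $\widetilde O(\sqrt T)$ strong violation is attainable [15]. Aggarwal [1] showed that noise changes the picture. Regret and strong violation cannot both be sublinear in general, and they cannot both be polynomially sublinear even under known Gaussian noise. His second result uses laws with matching moments, and Chapter 4 follows the same principle.

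Stradi et al. [17, 18] give strong violation bounds of order $\sqrt T+C$ under noise, with a benchmark that is feasible on average. Here $C$ measures the total distance from one fixed environment. It is linear in $T$ once two separated scenarios each occupy a constant fraction of the episodes.

## 3.3. Finite mixtures

Identifying a mixture of $K$ coins requires groups of $2K-1$ tosses from the same coin [4, 19], a fact extended to larger alphabets in [14]. The optimal accuracy for a $K$-point mixing law from $M$ independent samples is $M^{-1/(4K-2)}$, as shown by Heinrich and Kahn [8] and by Wu and Yang [20]. Kwon et al. [10] use moments in bandits with latent contexts, where the objective is averaged over contexts.

The exponent and the threshold in this work originate in that literature. So do two tools used below: polynomials that vanish on the atoms, which go back to Prony's method, and localization before taking moments. Those works draw the labels independently and know which samples share a label. Here the labels are adversarial, the groups are unknown, and the agent pays for every sample it collects.

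# 4 | A Lower Bound under Hidden Scenarios

Let $M:=\lceil T/L\rceil$ and $\gamma:=2^{1-n}$. Define

$$\varepsilon:=\frac1{16n}\quad\text{if }L<n,\qquad\qquad \varepsilon:=\frac{M^{-1/(2n)}}{16n\sqrt L}\quad\text{if }L\ge n .$$

**Theorem 4.1.** *Fix $\rho\in[0,1/2]$. Consider problems with one decision, two actions, one constraint and a known action that is safe with margin $\rho$. For every algorithm, there is a $(K,L)$-sequence on which*

$$\mathbb E R_T=\mathbb E R_T^{\rm fix}\ge\frac{\gamma^2\varepsilon T}{16(\varepsilon+\rho)}\qquad\text{or}\qquad \mathbb E V_T\ge\frac{\gamma\varepsilon T}{4}.$$

Note that $\varepsilon T=\Omega(T)$ for $L<n$, and $\varepsilon T=\Omega\big(\sqrt T(T/L)^{(K-1)/(2K-1)}\big)$ otherwise. The bound holds even with margin $1/2$. With margin zero, a violation below $\gamma\varepsilon T/4$ forces linear regret.

*Proof.* Let $\alpha_1=1/2$. The first action has reward $0$ and cost $1/2-\rho$. The second has reward $1$ and a Bernoulli cost of mean $1/2+a$, where $a$ is the scenario.

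Give the point $a_j:=(j-n+1)\varepsilon$ the weight $\gamma\binom nj$, for $0\le j\le n$. The even indices define a law $P_0$ and the odd indices define a law $P_1$. Each has $K$ atoms. Their first $n-1$ moments agree, because the $n$-th finite difference of a polynomial of smaller degree is zero. Under $P_0$, one has $a\le0$, and $a=0$ has probability at least $\gamma$. Under $P_1$, the value $a=\varepsilon$ has probability $\gamma$.

Draw $a$ independently for each group of $L$ consecutive episodes, always from $P_0$ or always from $P_1$. Reveal the cost of the second action in every episode, which can only help the agent.

Let $Q_0,Q_1$ be the laws of the $L$ costs of one group, encoded as signs $s_1,\dots,s_L$. Their densities with respect to the uniform law are $\mathbb E_a\prod_t(1+2as_t)$. Hence $Q_0=Q_1$ if $L<n$.

For $L\ge n$, put $y:=4n^2L\varepsilon^2=M^{-1/n}/64$. The density of $Q_0$ is at least $\gamma$, and $|a|\le n\varepsilon$. Orthogonality of the products of signs gives

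$$\chi^2(Q_1\|Q_0)\le\frac1\gamma\sum_{j\ge n}\binom Lj\,4(2n\varepsilon)^{2j}\le\frac{8y^n}{\gamma}\le\frac{\gamma^2}{8M}.$$

In both cases, the Kullback–Leibler divergence between the complete observation sequences is at most $\gamma^2/8$. By Pinsker's inequality, their total variation distance is at most $\gamma/4$.

Let $X$ be the sum over episodes of the probability assigned to the first action, and let $x:=\gamma\varepsilon T/(4(\varepsilon+\rho))$. Under $P_0$, the second action is safe, so $R_T=R_T^{\rm fix}=X$. If $\mathbb E_0X\ge\gamma x/4$, the first alternative holds for some sequence.

Otherwise, Markov's inequality gives $\mathbb P_0(X>x)\le\gamma/4$, and thus $\mathbb P_1(X>x)\le\gamma/2$. Let $B$ count the episodes with $a=\varepsilon$. Then $V_T\ge\varepsilon B-(\varepsilon+\rho)X$ and $\mathbb E_1B=\gamma T$. Restricting to the event $X\le x$ yields

$$\mathbb E_1V_T\ge\varepsilon\,(\gamma T-\gamma T/2)-(\varepsilon+\rho)x=\gamma\varepsilon T/4 .$$

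The second alternative then holds for some sequence. □

# 5 | The CME Algorithm

## 5.1. Setting

The episodes are divided into consecutive *blocks* of length

$$b:=1\quad\text{if }n\le L<4n,\qquad\qquad b:=2\lfloor L/(4n)\rfloor\quad\text{if }L\ge4n .$$

This choice gives $L<4nb$, and

$$(n+1)b\le L+1,\qquad\qquad 2nb\le L\ \text{ whenever } b\ge2. \tag{5.1}$$

There are $S:=\lceil T/b\rceil$ blocks, grouped into *phases* of $D:=\lceil\sqrt S\rceil$ blocks. A new policy is computed at the start of each phase and after each alarm (Section 5.2.3). The interval between two computations is an *epoch*. The *window* centred at block $u$ consists of the $2n-1$ blocks $u-n+1,\dots,u+n-1$, all of which must be complete.

If $b\ge2$, even episodes are *monitoring episodes* and odd episodes are *moment episodes*. If $b=1$, all episodes are moment episodes. Each complete block contains $b':=\lceil b/2\rceil$ moment episodes.

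For a sufficiently large constant $C_K$ depending only on $K$, let

$$\iota:=C_K\ln\frac{(m+1)NT}{\delta},\qquad \xi_s:=\sqrt{\iota/s},\qquad \sigma:=\min\{1,\xi_{b'}\},\qquad \beta:=12n^25^n\sqrt{\iota S}.$$

Finally, let $\Gamma$ be the set of multiples of $T^{-2}$ in $[0,1]$. In the analysis, $h_i^k$ denotes $g_i^k$ rounded down to $\Gamma$ in each coordinate.

## 5.2. Main Components

Hypotheses, estimators and alarms are maintained separately for each $i\in\{0,\dots,m\}$. The index is omitted when no confusion can arise.

### 5.2.1. Hypotheses

A *hypothesis* is a tuple $((z_1,v_1),\dots,(z_K,v_K))\in(Z\times\Gamma)^K$. It is *true* if $v_j=h^{\tau(j)}(z_j)$ for all $j$, for some permutation $\tau$ of the scenarios. Thus it states one coordinate of each scenario.

The algorithm starts with the set $\mathcal H$ of all hypotheses and only ever deletes from it. The set is *sound* if it contains all true hypotheses. For $f\in[0,1]^Z$, define the *width*

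$$w(f,\pi):=\max_{((z_j,v_j))_j\in\mathcal H}\ \min_{j}\ \pi(z_j)\,|f(z_j)-v_j| .$$

A small width will certify that some scenario is close to $f$ on the part of the tree used by $\pi$.

### 5.2.2. Estimators

For $x\in[1/T,1]$, let $\lfloor x\rfloor_2$ be the largest power of two not exceeding $x$. For $x<1/T$, let $\lfloor x\rfloor_2:=0$. In both cases, $x\le2\lfloor x\rfloor_2+1/T$.

A *cell* is a tuple $((z_1,p_1),\dots,(z_K,p_K))$, where $z_j\in Z$ and each $p_j$ is a possible value of $\lfloor\cdot\rfloor_2$. It is *active* under $\pi$ if $p_j=\lfloor\pi(z_j)\rfloor_2$ for all $j$. The number of cells is at most

$$Q:=\big(N(\log_2T+3)\big)^K .$$

When a cell is active, its $j$-th *rescaled observation* is $p_jY_t(z_j)/\pi_t(z_j)$, taken to be zero if $p_j=0$. This variable lies in $[0,1]$ and has mean $p_jg^{k_t}(z_j)$. Observations from different policies can therefore be pooled.

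Fix a cell and a *reference point* $q\in(\sigma\mathbb Z\cap[0,1])^K$. A window is *accepted* if the following conditions hold:

1. It lies within one epoch, in which the cell is active.
2. If $b\ge2$, then for each of its blocks and each $j$, the average of the $j$-th rescaled observation over the monitoring episodes is within $2\sigma$ of $q_j$.

For a block $u$ of an accepted window, take the average of the $j$-th rescaled observation over the moment episodes. Subtract $q_j$, divide by $\sigma$ and clip to $[-5,5]$. Call the result $U_{u,j}$, and set $U_{u,0}:=1$.

Each monomial of degree at most $n$ in $X_1,\dots,X_K$ can be written uniquely as $F=X_{j_1}\cdots X_{j_n}$, with $0\le j_1\le\dots\le j_n\le K$ and $X_0:=1$. For an accepted window centred at $u$, define

$$\Phi_u(F):=\sum_{a=1}^{n}\ \prod_{s=1}^nU_{u+s-a,\,j_s}\;-\;\sum_{a=1}^{n-1}\ \prod_{s\le a}U_{u+s-a-1,\,j_s}\prod_{s>a}U_{u+s-a,\,j_s}. \tag{5.2}$$

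The first sum runs over groups of $n$ consecutive blocks that contain the centre. The second runs over groups that skip the centre.

At the end of a phase, let $\mathcal M(F)$ be the sum of $\Phi_u(F)$ over all windows accepted so far. Extend $\mathcal M$ linearly to polynomials of degree at most $n$.

Consider a hypothesis with the same sequences $z_1,\dots,z_K$ as the cell, and put $y_j:=(p_jv_j-q_j)/\sigma$. The hypothesis passes the *moment test* if, for every monomial $G$ of degree at most $K-1$,

$$\Big|\mathcal M\Big(G\prod_{j=1}^K(X_j-y_j)\Big)\Big|\le\beta\prod_{j=1}^K(1+|y_j|). \tag{5.3}$$

### 5.2.3. Alarms

Moment tests detect small errors slowly, so large errors are handled separately. Each epoch has a policy $\pi$ and target levels $\hat\alpha_i$. For $i\ge1$, the target is $\hat\alpha_i=\alpha_i$, while $\hat\alpha_0$ is chosen by the primal algorithm.

After each monitoring episode, and for each $s\le b'$, consider the last $2s$ monitoring episodes of the epoch, if there are that many. Let $\bar Y,\bar Y'$ be the averages of $Y_{i,t}$ over their two halves. An *alarm* is raised if

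$$\|\bar Y-\bar Y'\|_\infty\le2\xi_s\qquad\text{and}\qquad\sum_z\bar Y(z)>\hat\alpha_i+88N\xi_s .$$

In that case, one such pair $(i,s)$ is selected. Every hypothesis of $\mathcal H_i$ with $|\pi(z_j)v_j-\bar Y(z_j)|>3\xi_s$ for all $j$ is deleted, and the epoch ends.

### 5.2.4. Primal algorithm

The primal algorithm first builds a list $\mathcal F_i$ of candidate vectors. Fix $c\in\{1,\dots,K\}$ and a sequence of $K-c$ pairs in $Z\times\Gamma$, called *anchors*. For each $z$, consider the hypotheses of $\mathcal H_i$ made of the anchors followed by pairs $(z,v_1),\dots,(z,v_c)$. Select one that minimizes $\max_jv_j-\min_jv_j$, and set $f(z):=v_1$. If such a hypothesis exists for every $z$, add $f$ to $\mathcal F_i$. This is repeated for all $c$ and all anchors.

A policy is *admissible for $i$* if

$$\pi^\top f-N\,w_i(f,\pi)\le\hat\alpha_i+1/T\qquad\text{for all }f\in\mathcal F_i. \tag{5.4}$$

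Such a policy is found by a variant of the relaxation method for linear inequalities [11].

**Algorithm 5.1** Plan

1. Build the lists $\mathcal F_0,\dots,\mathcal F_m$.
2. For $\hat\alpha_0=0,\frac1T,\frac2T,\dots,1$, start from a fixed $\pi\in\Pi$ and repeat $N^2T^2$ times:
   - If $\pi$ is admissible for every $i$, return $(\pi,\hat\alpha_0)$.
   - Otherwise, select $(i,f)$ violating (5.4). Set $\ell(z):=[f(z)-w_i(f,\pi)/\pi(z)]^+$, with $\ell(z):=0$ if $\pi(z)=0$.
   - Replace $\pi$ by the Euclidean projection of $\pi-\ell/(NT)$ onto $\Pi$.

Ties are broken by fixed rules. If a hypothesis set is empty or nothing is returned, a fixed policy is used with $\hat\alpha_0=1$.

## 5.3. CME implementation

**Algorithm 5.2** Constrained Moment Elimination (CME)

1. Set $\mathcal H_i\leftarrow(Z\times\Gamma)^K$ for $i=0,\dots,m$.
2. For each phase:
   - Call Plan and play the returned policy.
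   - Whenever an alarm is raised, perform its deletions. If the phase is not over, call Plan again and continue with the new policy.
   - At the end of the phase, delete every hypothesis that fails (5.3) for some cell and reference point.

## 5.4. Theoretical Guarantees

This section states the results. Their proofs are given in Section 5.5.

### 5.4.1. Results on the estimators

The signs in (5.2) are chosen so that unseen switches cancel exactly.

**Lemma 1.** *Let $k_{-n+1},\dots,k_{n-1}$ be labels such that any $n+1$ consecutive ones contain at most one switch. For real functions $f_1,\dots,f_n$ on the labels, put*

$$A_a:=\prod_{s=1}^nf_s(k_{s-a}),\qquad B_a:=\prod_{s\le a}f_s(k_{s-a-1})\prod_{s>a}f_s(k_{s-a}).$$

*Then $\sum_{a=1}^nA_a-\sum_{a=1}^{n-1}B_a=\prod_{s=1}^nf_s(k_0)$.*

### 5.4.2. Primal Algorithm

**Lemma 2.** *Suppose that all the sets $\mathcal H_i$ are sound.*

*(a) If $\pi$ is admissible for $i$, then $\pi^\top h_i^k\le\hat\alpha_i+1/T+7N\,w_i(h_i^k,\pi)$ for every $k$.*

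*(b) If $\pi^\top h_i^k\le\hat\alpha_i+1/T$ for every $k$, then $\pi$ is admissible for $i$.*

*(c) Algorithm 5.1 returns a policy admissible for all $i$, with $\hat\alpha_0\le\alpha_0+1/T$.*

### 5.4.3. Regret and Violation

**Theorem 5.1.** *Let $2K-1\le L\le T$ and $\delta\in(0,1)$. On every $(K,L)$-sequence, with probability at least $1-\delta$, Algorithm 5.2 satisfies*

$$\max\{R_T,V_T\}\le\widetilde O\Big(N^{1+\frac K{2K-1}}\,\sqrt T\,(T/L)^{\frac{K-1}{2K-1}}+(m+1)N^{K+1}\sqrt T\Big).$$

*It uses $(m+1)(NT)^{O(K)}$ arithmetic operations and projections onto $\Pi$.*

With $\delta=1/T$, Theorems 4.1 and 5.1 give the minimax rates stated in the abstract, for any fixed $K$, $m\ge1$ and bound $N\ge2$ on the tree size.

The case $m=0$ has a consequence for zero-sum games with imperfect information. Suppose that the opponent uses $K$ unknown strategies and keeps each for at least $2K-1$ episodes. Since $1-\alpha_0$ is at least the value of the game, Theorem 5.1 bounds the total expected shortfall below that value, with no credit for the opponent's mistakes.

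The benchmark can also be replaced by the best safe policy in hindsight.

**Theorem 5.2.** *Let $L\ge2K-1$. There is an algorithm, not claimed to be efficient, such that on every $(K,L)$-sequence*

$$\mathbb E R_T^{\rm fix}\le\widetilde O\big(N\,T^{\frac12+\frac1{8K-4}}\big),\qquad \mathbb EV_T\le\widetilde O\big(N^2\,T^{1-\frac1{4K-2}}+N^{K+1}T^{\frac1{4K-2}}\big).$$

For $K\ge2$ and constant $L\ge 2K-1$, the larger of these two rates again matches Theorem 4.1.

### 5.4.4. Comparison with earlier guarantees

For constant $L$, the $\sqrt T+C$ bounds of [17, 18] are linear in the worst case. So is the order $T/\sqrt L$ that is typical of switching bandit methods [7]. Theorems 5.1 and 5.2 are polynomially sublinear in this regime. Together with Theorem 4.1, they show exactly how much persistence removes the obstruction identified in [1] when there are $K$ scenarios.

The dependence on $N$ is not optimized. For $K=1$, it is worse than that of [3, 13].

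## 5.5. Theoretical Analysis

### 5.5.1. High Confidence Bounds

*Proof of Lemma 1.* Fix $a\in\{1,\dots,n-1\}$. The positions $-a,\dots,n-a$ contain at most one switch, so one of the following holds:

- $k_{-a}=\dots=k_0$, in which case $B_a=A_a$;
- $k_0=\dots=k_{n-a}$, in which case $B_a=A_{a+1}$.

Let $d\in\{0,\dots,n-1\}$ be the largest integer with $k_{-d}=\dots=k_0$. The first case holds for $a\le d$ and the second for $a>d$. The signed sum therefore reduces to $A_{d+1}$, which uses the positions $-d,\dots,n-1-d$. All of them carry the label $k_0$. This is immediate if $d=n-1$, and otherwise follows from the second case with $a=d+1$. □

For a cell and a reference point, define $\mu^k\in\mathbb R^K$ by

$$\mu_j^k:=\big(p_jh^k(z_j)-q_j\big)/\sigma .$$

Let $\omega_k\ge0$ be the sum, over the windows accepted so far, of the fraction of moment episodes in the central block that have scenario $k$. For a polynomial $F$, let $\|F\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

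**Lemma 3.** *With probability at least $1-\delta$, both of the following hold for every $i$.*

*(a) For every $z$ and every group of $s$ consecutive monitoring episodes, the average of $Y_t(z)-\pi_t(z)h^{k_t}(z)$ is at most $\xi_s$ in absolute value.*

*(b) At the end of every phase, for every cell, reference point and polynomial $F$ of degree at most $n$,*

$$\Big|\mathcal M(F)-\sum_k\omega_kF(\mu^k)\Big|\le\beta\|F\| .$$

*Proof.* In (a), rounding contributes at most $T^{-2}\le\xi_s/2$. By the Azuma–Hoeffding inequality, the remaining term exceeds $\xi_s/2$ with probability at most $2e^{-\iota/2}$. A union bound gives (a) with probability at least $1-\delta/2$.

For (b), it suffices to consider monomials. Within a phase, policies and epochs do not depend on the moment episodes of that phase. Reveal the data phase by phase, showing first all monitoring episodes and then the moment episodes in order. After the first step, the accepted windows of the phase are known. Its moment episodes are then conditionally independent, each with the law determined by $(\pi_t,k_t)$.

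Call an accepted window *regular* if the inequality in (a) holds for the monitoring episodes of each of its blocks. Regularity is also known after the first step. For a block $u$ of a regular window, let $\bar\mu_{u,j}$ be the average of $\mu_j^{k_t}$ over its moment episodes. It is claimed that, conditionally,

$$|\bar\mu_{u,j}|\le4,\qquad\qquad|\mathbb E\,U_{u,j}-\bar\mu_{u,j}|\le1/T. \tag{5.5}$$

If $\sigma=1$, then $|\bar\mu_{u,j}|\le1$, no clipping occurs, and only the rounding error remains.

Suppose that $\sigma<1$, so that $b\ge2$. By acceptance and regularity, the average of $p_jh^{k_t}(z_j)$ over the monitoring episodes is within $3\sigma$ of $q_j$. A block contains at most one switch, so the corresponding average over the moment episodes differs from it by at most $1/b'\le\sigma$. This proves the first inequality.

Since $\sigma\ge T^{-1/2}$, rounding changes the normalized mean by at most $T^{-3/2}$. By Hoeffding's inequality, clipping occurs with probability at most $2e^{-\iota/2}$, and it changes the value by at most $\sqrt T$. This proves the second inequality.

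Each product in (5.2) uses distinct blocks, so its expectation factorizes. By (5.5), the conditional mean of $\Phi_u(F)$ is within $(2n-1)n5^{n-1}/T$ of the expression obtained by replacing each $U$ with the corresponding $\bar\mu$.

To evaluate that expression, select one moment episode uniformly and independently from each block. By (5.1), the selected scenarios satisfy the assumption of Lemma 1. Apply the lemma with $f_s(k)=\mu^k_{j_s}$, where $\mu_0^k:=1$, and average over the selection. The result is the average of $F(\mu^{k_t})$ over the moment episodes of the central block.

Now split the windows into $2n-1$ classes according to $u \bmod (2n-1)$. Windows in one class are disjoint. Their centred statistics, set to zero on windows that are not regular, form a martingale difference sequence. It has at most $S$ terms, each bounded by $2(2n-1)5^n$. At a given phase end, its sum exceeds $2(2n-1)5^n\sqrt{2\iota S}$ in absolute value with probability at most $2e^{-\iota}$.

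Adding the classes and the bias gives at most $\beta$. The number of indices, cells, reference points, monomials, classes and phases is $(m+1)(NT)^{O(K)}$, so a union bound applies for large $C_K$. On event (a), every accepted window is regular, which completes the proof. □

The rest of the analysis takes place on the event of Lemma 3.

**Lemma 4.** *The sets $\mathcal H_i$ remain sound. Moreover, at each alarm there is a scenario $k$ with*

$$|\bar Y(z)-\pi(z)h^k(z)|\le3\xi_s\quad\text{for all }z. \tag{5.6}$$

*Proof.* For a true hypothesis, $y_j=\mu_j^{\tau(j)}$. The polynomial in (5.3) therefore vanishes at every $\mu^k$, and Lemma 3(b) shows that the test is passed.

The episodes used by an alarm span fewer than $2b\le L$ episodes. Hence one half has a constant scenario $k$. Lemma 3(a) and the agreement of the two halves give (5.6). Every true hypothesis contains a pair $(z_j,h^k(z_j))$, so none is deleted. □

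### 5.5.2. Admissible Policies

*Proof of Lemma 2.* For any $f$ and $\pi$, some scenario $k$ satisfies

$$\pi(z)\,|f(z)-h^k(z)|\le w(f,\pi)\quad\text{for all }z .$$

Otherwise, choosing one offending sequence for each scenario would give a true hypothesis that contradicts the definition of $w$. It follows that the vector $\ell$ built from $(f,\pi)$ in Algorithm 5.1 satisfies

$$0\le\ell\le h^k,\qquad\qquad\pi^\top\ell\ge\pi^\top f-Nw(f,\pi). \tag{5.7}$$

This proves (b).

For (c), take the first grid value $\hat\alpha_0\ge\alpha_0$, if the algorithm reaches it. At a failed check, (5.7) gives $\pi^\top\ell>\hat\alpha_i+1/T$ and $\pi^{*\top}\ell\le\hat\alpha_i$. Since $\|\ell\|_2^2\le N$, the update decreases $\|\pi-\pi^*\|_2^2$ by more than $1/(NT^2)$. This quantity is initially at most $N$, so fewer than $N^2T^2$ checks fail.

For (a), fix $k$ and let $W:=w(h^k,\pi)$. Call a scenario $l$ *near* if $\pi(z)|h^l(z)-h^k(z)|\le W$ for all $z$, and let $c\ge1$ be the number of near scenarios. For each other scenario $l$, take an anchor $(z,h^l(z))$ at which this inequality fails.

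For every $z$, these anchors followed by the values of the near scenarios at $z$ form a true hypothesis. Hence the anchors produce a vector $f\in\mathcal F_i$, and the hypothesis selected at $z$ satisfies

$$\pi(z)\big(\max_jv_j-\min_jv_j\big)\le2W .$$

By the definition of $W$, one pair of the selected hypothesis is within weighted distance $W$ of $h^k$. That pair is not an anchor. Therefore $\pi(z)|f(z)-h^k(z)|\le3W$ for all $z$.

This gives $w(f,\pi)\le4W$ and $\pi^\top h^k\le\pi^\top f+3NW$. Substituting into (5.4) proves (a). □

### 5.5.3. Large Errors

A *stretch* is a maximal interval that lies in one epoch and has a constant scenario. For a fixed $i$, let

$$e_t:=\big[\pi_t^\top h_i^{k_t}-\hat\alpha_i\big]^+ ,$$

where $\hat\alpha_i$ is the target of the current epoch. This quantity is constant on each stretch.

**Lemma 5.** *(a) There are at most $(m+1)KQ$ alarms. (b) On a stretch of length $d$, one has $e_t=O\big(N\sqrt{\iota/\min\{d,b\}}\big)$.*

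*Proof.* (a) At an alarm, (5.6) gives $\pi^\top h_i^k>\hat\alpha_i+85N\xi_s$. By Lemma 2(a), the width $w_i(h_i^k,\pi)$ exceeded $12\xi_s$ at the start of the epoch. Thus some hypothesis present at that time satisfies

$$\pi(z_j)\,|h_i^k(z_j)-v_j|>12\xi_s\quad\text{for all }j .$$

Assign to the alarm a signature consisting of $i$, $k$ and the pairs $\big(z_j,\lfloor\log_2|h_i^k(z_j)-v_j|\rfloor\big)$. These gaps lie in $(T^{-1/2},1]$, so there are at most $(m+1)KQ$ signatures.

After the deletions, every remaining hypothesis $((z_j,v'_j))_j$ on the same sequences has an index $j$ with $\pi(z_j)|h_i^k(z_j)-v'_j|\le6\xi_s$. That gap is less than half the earlier one. Hence no signature occurs twice.

(b) If $b=1$ or $d\le4$, the claim follows from $e_t\le1$. Otherwise, let

$$s:=\min\{b',\lfloor(d-1)/4\rfloor\}\ge\min\{d,b\}/8 .$$

The first $d-1$ episodes of the stretch contain $2s$ consecutive monitoring episodes. Their two halves agree within $2\xi_s$ by Lemma 3(a). They raise no alarm, since the epoch continues. Thus $\sum_z\bar Y(z)\le\hat\alpha_i+88N\xi_s$, and Lemma 3(a) gives $e_t\le89N\xi_s$. □

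### 5.5.4. Small Errors

The next lemma requires no separation between scenarios.

**Lemma 6.** *Fix a cell, a reference point and a scenario $k$ with $\|\mu^k\|_\infty\le1$. Suppose that $\eta:=3(2\beta/\omega_k)^{1/n}<1$. Then every hypothesis that passes (5.3) satisfies*

$$\min_j\ p_j\,|h^k(z_j)-v_j|\le\sigma\eta .$$

*Proof.* Let $d:=\min_j|\mu_j^k-y_j|$. The claim is that $d\le\eta$, so assume $d>0$. Call a scenario $l$ *far* if $|\mu^l_{j(l)}-\mu^k_{j(l)}|\ge d$ for some index $j(l)$. There are at most $K-1$ far scenarios. Consider

$$F(X):=\prod_{j=1}^K\frac{X_j-y_j}{\mu_j^k-y_j}\ \prod_{l\text{ far}}\frac{X_{j(l)}-\mu^l_{j(l)}}{\mu^k_{j(l)}-\mu^l_{j(l)}} .$$

Then $F(\mu^k)=1$, and $F(\mu^l)=0$ for every far $l$. If $l$ is not far, then $\|\mu^l-\mu^k\|_\infty<d$. Every denominator has absolute value at least $d$, so each factor is positive at $\mu^l$. Consequently,

$$\omega_k\le\sum_l\omega_lF(\mu^l).$$

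A factor in the variable $X_j$ with root $x$ has norm $(1+|x|)/|\mu_j^k-x|\le1+2/d$. Expanding the second product into monomials and applying (5.3) gives $|\mathcal M(F)|\le\beta(1+2/d)^n$. Lemma 3(b) then yields

$$\omega_k\le2\beta(1+2/d)^n .$$

Thus $2/d\ge3/\eta-1\ge2/\eta$, as required. □

### 5.5.5. Regret and Violations

*Proof of Theorem 5.1.* Fix $i\in\{0,\dots,m\}$. By Lemma 2(c) and the choice of grid,

$$\big[\pi_t^\top g_i^{k_t}-\alpha_i\big]^+\le e_t+2N/T .$$

It therefore suffices to bound $\sum_te_t$. Put $\epsilon:=N\sqrt{\iota/b}$.

**Ends of epochs.** Call an episode *peripheral* if it is among the first or last $2nb$ episodes of its epoch. A stretch shorter than $b$ must be the first or the last of its epoch. By Lemma 5(b), such a stretch contributes $O(b\epsilon)$ in total, and every other episode contributes $O(\epsilon)$. Peripheral episodes thus contribute $O(b\epsilon)$ per epoch. By Lemma 5(a), there are at most $S/D+1+(m+1)KQ$ epochs.

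**Reduction to useful blocks.** Call a block *useful* if its window lies in one epoch and, when $b\ge2$, has a constant scenario.

If $b=1$, every non-peripheral episode is a useful block. If $b\ge2$, (5.1) shows that every non-peripheral episode lies in an interval of $2nb$ episodes within its stretch. This interval contains a whole window, and the episode is charged to the centre of that window. Each useful block is charged by at most $4nb$ episodes, all having the same value of $e_t$ as the block.

**Error on a useful block.** Let $u$ be a useful block with scenario $k$ and policy $\pi$. For each cell active under $\pi$, count the useful blocks of scenario $k$, in earlier phases, in which that cell was active. Let $\nu(u)$ be the smallest of these counts, and set

$$\eta_u:=3\big(2\beta/\nu(u)\big)^{1/n},$$

with $\eta_u=\infty$ if $\nu(u)=0$.

For each such cell, choose the reference point by rounding $p_jh^k(z_j)$ down to a multiple of $\sigma$. Then $\|\mu^k\|_\infty\le1$. By Lemma 3(a), the windows of all the counted blocks were accepted, so $\omega_k\ge\nu(u)$.

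The sequences of any hypothesis determine one active cell. If $\eta_u<1$, Lemma 6 therefore gives $w(h^k,\pi)\le2\sigma\eta_u+1/T$ at the time $\pi$ was computed. Use Lemma 2(a) in this case, and Lemma 5(b) otherwise. On block $u$, this gives

$$e_t=O\big(\epsilon\min\{1,\eta_u\}+N/T\big).$$

**Summation.** Fix $k$ and $x\ge0$. A given cell is active in at most $x+D$ useful blocks of scenario $k$ while its count from earlier phases is at most $x$. Hence at most $Q(x+D)$ useful blocks of scenario $k$ have $\nu(u)\le x$.

The $j$-th smallest value of $\nu(u)$ is therefore at least $j/Q-D$, which is at least $j/(2Q)$ for $j\ge2QD$. It follows that

$$\sum_u\min\{1,\eta_u\}\le2QD+3\sum_{j=1}^S\Big(\frac{4\beta Q}{j}\Big)^{1/n}\le2QD+3(4\beta Q)^{1/n}S^{1-1/n}\ln(eS).$$

Adding over the scenarios and including the peripheral episodes gives

$$\sum_te_t=O\Big(N+b\epsilon\Big[\frac SD+(m+1)Q+QD+(\beta Q)^{1/n}S^{1-1/n}\ln(eS)\Big]\Big). \tag{5.8}$$

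Now $b\epsilon\sqrt S=O(N\sqrt{\iota T})$, $D=\lceil\sqrt S\rceil$, $\beta=O(\sqrt{\iota S})$ and $Q=\widetilde O(N^K)$. The first three terms in brackets contribute $\widetilde O((m+1)N^{K+1}\sqrt T)$. The last contributes

$$\widetilde O\Big(N^{1+K/n}\sqrt T\,S^{\frac12-\frac1{2n}}\Big).$$

Since $S=O(T/L)$ and $\frac12-\frac1{2n}=\frac{K-1}{2K-1}$, this is the stated bound.

For each $i$, the hypotheses, cells, reference points and anchors can be enumerated in $(NT)^{O(K)}$ operations. Plan is called at most $T$ times, and each call makes $O(N^2T^3)$ iterations. This proves the bound on the running time. □

*Proof of Theorem 5.2.* Take $b=1$, $D=\lceil T^{1/(2n)}\rceil$ and $\delta=1/T$. Condition (5.1) holds and there are no alarms. Plan is replaced by exponential weights over policies, as in Exp4 [2].

Let $\Pi_0\subseteq\Pi$ be a $1/(NT)$-net in the supremum norm, with $|\Pi_0|\le(NT+1)^N$. At the start of each phase, permanently remove the policies that are not admissible for some $i\ge1$. Draw one remaining policy from the exponential weights distribution $P$, and play it throughout the phase. If none remains, play a fixed policy.

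Let $\bar\pi$ be the mean of $P$. After a complete phase, choose one of its episodes $t$ uniformly at random and set $\hat g(z):=Y_{0,t}(z)/\bar\pi(z)$, with $0/0:=0$. Multiply the weight of each $\pi$ by $\exp(-\lambda\,\pi^\top\hat g)$, where $\lambda>0$ is the learning rate.

For $i\ge1$, the derivation of (5.8) used only the admissibility of the policies played. It applies here without the alarm term $(m+1)Q$, and gives the bound on $\mathbb EV_T$.

For the regret, let $\pi^\circ\in\Pi_0$ approximate the best safe policy in hindsight. Its expected costs and losses exceed those of that policy by at most $1/T$ per episode. By Lemmas 2(b) and 4, it is removed with probability at most $1/T$.

For each remaining policy, $\pi^\top\hat g$ is an unbiased estimate of its average loss in the phase. Moreover,

$$\mathbb E\sum_\pi P(\pi)(\pi^\top\hat g)^2\le\mathbb E\,\frac1{\bar\pi(z_t)}\le N .$$

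Removals only decrease the total weight. The usual potential argument, based on $e^{-x}\le1-x+x^2/2$ for $x\ge0$, therefore gives

$$\sum(\bar\pi-\pi^\circ)^\top\hat g\le\frac{\ln|\Pi_0|}\lambda+\frac\lambda2\sum\sum_\pi P(\pi)(\pi^\top\hat g)^2 .$$

Here the outer sums run over the complete phases before $\pi^\circ$ is removed, which happens at a stopping time. Take expectations and multiply by $D$. The net, a possible removal of $\pi^\circ$ and the last incomplete phase add at most $D+2$. Hence

$$\mathbb ER_T^{\rm fix}\le\frac{D\ln|\Pi_0|}{\lambda}+\frac{\lambda NT}2+D+2 .$$

Optimizing $\lambda$ gives $\widetilde O(N\sqrt{DT})$, as claimed. □

# 6 | Conclusions and future developments

## 6.1. Conclusions

Strong guarantees in tree-form problems require neither a fixed environment nor the ability to recognize the current one. Against $K$ hidden scenarios, sublinear strong regret and violation are attainable exactly when runs are guaranteed to last at least $2K-1$ episodes. From that threshold on, the optimal dependence on the horizon and the run length is $\sqrt T\,(T/L)^{(K-1)/(2K-1)}$, up to logarithmic factors.

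## 6.2. Future Developments

The optimal dependence on the tree size for $K\ge2$ is not determined here, and the running time is exponential in $K$. The algorithm also needs the tree, an upper bound on $K$ and a lower bound on $L$. Finally, Lemma 3 uses the fact that the scenario sequence is fixed in advance. Whether the same rate holds against an adversary that reacts to the realized feedback remains open.
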